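# Which Vtrees Make Decision Robustness Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected same-decision probability takes linear time on a sentential decision diagram (SDD) whose vtree is constrained: selected features first, other features next, hidden variables last. We ask what it costs on every other vtree. Under a nonuniform form of the strong exponential time hypothesis (SETH), we determine, for each class of vtrees, the best exponent of the running time in the circuit size. It is always a power of two or infinite. For compressed SDDs we characterize the tractable classes, and there are strictly more of them. Their exponents need not even be rational. Appending one hidden leaf to a right-linear constrained vtree gives exponent exactly $8/(8-3\log_2 3)\approx 2.465$, under ordinary SETH.

## 1 Introduction

The same-decision probability (SDP) is the chance that a threshold decision survives further observations [Choi *et al.*, 2012]. Its expectation (E-SDP) scores a set of features by how often they reproduce the decision made with all features. These queries are hard even on Naive Bayes networks [Chen *et al.*, 2013], so a small circuit alone does not make them easy.

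Oztok *et al.* [2016] showed that the SDP is easy on an SDD with a constrained vtree. Choi *et al.* [2017] handled the E-SDP with two nested constraints. Their feature selection algorithm keeps moving variables to restore these constraints, which raises a question. How far from constrained may a vtree be before the query itself becomes expensive?

Later work gave other sufficient conditions, using definability [Kiesel *et al.*, 2022] or determinism properties of the circuit [Wang *et al.*, 2024]. Another line studies the cost of changing a variable order or vtree [Bollig *et al.*, 1996; Zhang *et al.*, 2025; Berkholz *et al.*, 2026; de Colnet and Szeider, 2026], which is one possible route to the answer. We know of no earlier characterization of the vtrees that support either query.

Our first contribution is such a characterization, with exact exponents. Up to logarithmically many late features, all that matters is the number $a$ of summed-out variables placed too early. The optimal time on circuits of size $s$ is $s^{2^a}$. The lower bound adapts the split-and-list reduction of Williams [2005], which also underlies lower bounds for intersecting automata [de Oliveira Oliveira and Wehar, 2020].

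Our second contribution is the corresponding dichotomy for compressed SDDs, the canonical form used in practice. Compression is known to make some operations intractable [Van den Broeck and Darwiche, 2015]. Here it makes additional vtrees tractable.

Third, we find the exact exponents for a basic family of these additional vtrees. The upper bound uses an inequality on set partitions [Kane and Tao, 2017; Ivanisvili, 2017]. The matching lower bound borrows the idea of computing with permutations inside an invariant subspace from exchange-only quantum computation [Kempe *et al.*, 2001].

## 2 Robustness Queries on a Given Vtree

Bold capitals are sets of variables, and bold lowercase letters are their instantiations. Logarithms are binary, and $\mathrm h$ is the binary entropy function.

### 2.1 Motivation and Intuition

Suppose that a circuit tests all features before any hidden variable. Each feature instantiation then leads to one node, and that node determines the decision.

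Now put the decision variable on top. A feature instantiation leads to two nodes, one for each class, and the decision depends on the pair. Two hidden variables on top lead to four nodes. We will see that no algorithm does substantially better than tracking all such tuples.

Next, attach one hidden variable to the right of an entire constrained vtree. There are four Boolean functions of that variable, so a compressed SDD splits into at most four constrained circuits. These circuits are not independent: exactly one of them is true on each input. Hence far fewer than $s^4$ tuples can occur. Counting them gives the exponent $2.465$.

### 2.2 Problem Statement

A *labeled vtree* divides its $n$ variables into selected features $\mathbf Y$, remaining features $\mathbf X\neq\emptyset$, and hidden variables $\mathbf Z$. The decision variable $D$ lies in $\mathbf Z$, and $d$ is its positive literal. An input consists of such a vtree, an SDD for it, nonnegative rational literal weights, and a threshold $T$. Evidence is entered by setting weights to zero.

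Let $\phi(\mathbf o)$ be the total weight of the models that extend $\mathbf o$. The decision $\operatorname{dec}(\mathbf o)$ is positive if $\phi(d\mathbf o)\ge T\phi(\mathbf o)$, and negative otherwise.

**Definition 1.** *When $\phi(\top)>0$, the* E-SDP *is*
$$\mathrm{SDP}_T(\mathbf X\mid\mathbf Y)=\frac1{\phi(\top)}\sum_{\mathbf{xy}}[\operatorname{dec}(\mathbf{xy})=\operatorname{dec}(\mathbf y)]\,\phi(\mathbf{xy}).$$

The case $\mathbf Y=\emptyset$ is the ordinary SDP, so our results cover it too.

**Definition 2.** *The* exponent *of a class of labeled vtrees is the infimum of all $e\ge1$ such that the E-SDP of size-$s$ SDDs on these vtrees is computable in time $n^{O(1)}s^e$. It is infinite if there is no such $e$. The* compressed exponent *is defined in the same way for compressed SDDs.*

Time bounds omit polynomial factors in the bit length of the weights and threshold.

SETH says that for each $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$ [Impagliazzo and Paturi, 2001]. An arbitrary class of vtrees may be sparse or undecidable. For statements about all classes we therefore use *nonuniform SETH*, by which we mean the same assertion for algorithms that

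- receive advice depending on $N$, whose length counts toward the running time, and
- need to succeed only for infinitely many $N$.

Our only advice is a vtree. Ordinary SETH suffices whenever the vtrees required by our reductions can be generated in time polynomial in $N$. All upper bounds are unconditional.

## 3 Circuit Preliminaries

**Partitions.** An SDD node at a vtree leaf is a literal or constant. At an internal vtree node it is a disjunction of *elements* $p_i\wedge s_i$. The *primes* $p_i$ are SDD nodes at the left child and partition its instantiations. The *subs* $s_i$ are SDD nodes at the right child. Size counts elements and leaf nodes.

Weighted model counts take linear time. The APPLY operation combines two SDDs under any binary Boolean operator in time proportional to the product of their sizes, if the result need not be compressed [Darwiche, 2011; Van den Broeck and Darwiche, 2015].

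**Compression.** An SDD is *compressed* if the subs of each node are pairwise inequivalent. The primes are then the classes of left instantiations that leave the same cofactor. For a given vtree, every sentence has a unique compressed SDD once duplicate nodes are merged [Darwiche, 2011].

We use three size bounds. Proofs not given in the main text are in the appendix.

**Lemma 1.** *The following hold on every vtree with $n$ leaves.*

1. *A table, meaning a disjunction of $r$ instantiations of one set of variables, has an SDD of size $O(rn)$.*
2. *A conjunction of clauses lying in disjoint intervals of the leaf order has an SDD of size $O(n)$.*
3. *A sentence depending on $t$ variables has a compressed SDD of size $O(4^tn)$.*

*They can be built in time $rn^{O(1)}$, $n^{O(1)}$ and $2^{O(t)}n^{O(1)}$, respectively.*

## 4 Computing the Expected SDP on Any Vtree

The *blocks* of a vtree are the left subtrees along its right-most path, from the top down, followed by its last leaf. *Cut $j$* separates the first $j\ge0$ blocks from the rest. We consider two *observed sets*, $\mathbf O=\mathbf Y$ and $\mathbf O=\mathbf{XY}$. Variables outside $\mathbf O$ are *unobserved*.

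**Definition 3.** *A vtree is* $(a,u)$-constrained *if, for each observed set, some cut has at most $a$ unobserved variables before it and at most $u$ observed variables after it. The* defect *of a class is the least $a$ such that, for some constant $c$, all its vtrees are $(a,c\log n)$-constrained. It is infinite if there is no such $a$.*

The vtrees of Choi *et al.* [2017] are $(0,0)$-constrained.

Fix the observed variables before a cut. Each instantiation of the unobserved variables before that cut now leads to one SDD node. We call this tuple of at most $2^a$ nodes a *state*. Our algorithm pushes weight through the states to the cut for $\mathbf Y$, records the decision there, and continues to the cut for $\mathbf{XY}$.

**Lemma 2.** *For fixed $a$, the E-SDP on an $(a,u)$-constrained vtree is computable in time $n^{O(1)}4^us^{2^a}$.*

For the converse, we show that the query can intersect $2^a$ unrelated sentences. This must work even when $D$ is one of the $a$ misplaced variables.

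Call disjoint sets $(\mathbf H,\mathbf U)$ a *hard pair* in either of two cases:

- **(I)** $\mathbf U\subseteq\mathbf Y$ and $\mathbf H\subseteq\mathbf{XZ}$. Fix any $X_0\in\mathbf X$ and put $\mathbf H'=\mathbf H\cup\{D,X_0\}$.
- **(II)** $\mathbf U\subseteq\mathbf X$ and $\mathbf H\subseteq\mathbf Z$. Put $\mathbf H'=\mathbf H\cup\{D\}$.

A *cell* is an instantiation of $\mathbf H'$.

**Lemma 3.** *Let $(\mathbf H,\mathbf U)$ be a hard pair with $|\mathbf H|\geq1$ fixed, and let $g_{\mathbf h}(\mathbf U)$ be a sentence for each $\mathbf h$. The number of models of $\bigwedge_{\mathbf h}g_{\mathbf h}$ can be recovered from constantly many E-SDP queries and model counts with unit weights. Each queried sentence depends only on $\mathbf H'\mathbf U$. Its cofactor at a cell extending $\mathbf h$ is $g_{\mathbf h}$, $\neg g_{\mathbf h}$ or a constant.*

If $\mathbf H$ comes early, the sizes of these cofactors only add up.

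**Lemma 4.** *Let $\mathbf J$ be a set of constantly many variables in blocks $1,\dots,j$. Suppose each cofactor $f|\mathbf j$ is given as an SDD of size at most $\sigma$ on the subtree formed by blocks $j,j+1,\dots$, of which there are at least two. Then an SDD for $f$ can be built in time $\sigma n^{O(1)}$.*

Taking the $g_{\mathbf h}$ from tables of partial assignments to a CNF gives our first result.

**Proposition 1.** *Under nonuniform SETH, a class of defect $a$ has exponent exactly $2^a$, and a class of infinite defect has infinite exponent.*

This exposes an asymmetry in feature selection. Take a vtree that lists all features right-linearly above the hidden variables. Scoring any $r$ *selected* features takes time $n^{O(1)}4^rs$. Scoring the set left after *dropping* $r$ features takes time $n^{O(1)}s^{2^r}$ for fixed $r$. Under ordinary SETH, that exponent is optimal when the dropped features come first.

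## 5 Tractable Vtrees for Compressed SDDs

Compression allows us to leave the right-most path, provided that only a bounded number of leaves remain on the right.

**Definition 4.** *A class is* loosely constrained *if there are constants $a,c$ such that each of its vtrees has, for each observed set, a node with*

- *at most $a$ unobserved leaves to its left,*
- *at most $a$ leaves of any kind to its right, and*
- *at most $c\log n$ observed leaves inside it.*

A right subtree with $a$ leaves permits at most $2^{2^a}$ primes. This lets us move those leaves to the top at polynomial cost and use Lemma 2.

**Lemma 5.** *A loosely constrained class has finite compressed exponent.*

There are two obstructions. For a given observed set, an *$(a,u)$-witness* is a vtree node that contains at least $u$ observed leaves and satisfies one of the following:

- **(W1)** At least $a$ unobserved leaves lie to its left.
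- **(W2)** At least $a$ unobserved leaves lie inside it, and at least $a$ leaves lie to its right.

**Lemma 6.** *If a class is not loosely constrained, then for all $a,c\geq1$ one of its vtrees has an $(a,c\log n)$-witness.*

The circuits of Lemma 4 cannot simply be reused. Compressing them merges primes, which may build the very intersection that we want to be hard. In case (W2) we prevent this by using the leaves on the right as tags that keep the subs distinct.

**Lemma 7.** *Fix $a$. Suppose we are given a vtree with an $(a+2,2N)$-witness, and a CNF on $N$ variables whose clauses are divided into $2^a$ groups, each mentioning at most $b$ variables. Then satisfiability reduces, in time $2^{O(b)}n^{O(1)}$, to one E-SDP query on a compressed SDD for this vtree. The constant in $O(b)$ is absolute.*

**Proposition 2.** *Under nonuniform SETH, the E-SDP of compressed SDDs is computable in polynomial time on a class of vtrees if and only if the class is loosely constrained.*

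## 6 The Cost of Trailing Leaves

For $r\ge1$, let $\mathcal W_r$ consist of the following vtrees. The left child of the root lists $\mathbf Y$ and then $\mathbf X$ right-linearly, and ends in a subtree of hidden variables. The right child of the root has $r$ further hidden leaves.

The whole left child is one block, so $\mathcal W_r$ has infinite defect. It is nevertheless loosely constrained. Thus it separates Propositions 1 and 2.

Put
$$m=2^{2^r},\qquad \gamma_m=\frac{\log m}{\mathrm h(1/m)}=\left(1-\frac{(m-1)\log(m-1)}{m\log m}\right)^{-1}.$$
The root of a compressed SDD has at most $m$ primes, and they remain a partition after any conditioning. The following published result bounds the number of such partitions. Its case $m=3$ is due to Kane and Tao [2017].

**Lemma 8** [Ivanisvili, 2017]**.** *Let $\mathcal A$ be a finite family of sets. At most $|\mathcal A|^{\gamma_m}$ tuples $(A_1,\dots,A_m)\in\mathcal A^m$ have $A_m$ equal to the disjoint union of $A_1,\dots,A_{m-1}$.*

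To make nearly this many states occur, color $t$ positions with the colors $0,\dots,m-1$, each used equally often. Call such a coloring *balanced*. There are about $m^t$ of them. A prime that remembers only the positions of its own color needs about $2^{\mathrm h(1/m)t}$ nodes.

Having many states does not yet make the query hard. The usual reduction would let each prime test its own information and reject on failure, but this would break the partition. What the primes can safely do is apply a common permutation to the positions. With signs, this turns out to be enough.

A *gate* is a list of $2^\ell$ pairs $(\varepsilon,\pi)$, where $\varepsilon\in\{-1,0,1\}$ and $\pi$ permutes the positions. Given a sequence of gates and a coloring $\chi_0$, let a bit string $\mathbf x$ choose one pair from each gate. Write $\varepsilon(\mathbf x)$ for the product of the chosen signs. Write $\chi_{\mathbf x}$ for the result of applying the chosen permutations to $\chi_0$ in order.

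**Lemma 9.** *Fix $m$, $k$ and $\eta>0$. From a $k$-CNF on $N$ variables one can compute, in polynomial time, a balanced coloring $\chi_0$ of $t\le(1+\eta)N/\log m+O(1)$ positions and a sequence of gates with $\ell=O(1)$ such that*
$$\sum_{\mathbf x}\varepsilon(\mathbf x)\,[\chi_{\mathbf x}=\chi_0]$$
*is nonzero if and only if the CNF is satisfiable.*

A single threshold can recognize $\chi_0$ among the balanced colorings, so two queries evaluate this sum.

**Proposition 3.** *The compressed exponent of $\mathcal W_r$ is at most $\gamma_m$, with equality under ordinary SETH. In particular, for one trailing leaf it is*
$$\gamma_4=\frac{8}{8-3\log 3}=2.4652\ldots$$
*The lower bound holds already for the SDP.*

## 7 Conclusion

Subject to the stated hypotheses, constrained vtrees are the only ones that support linear-time E-SDP on all SDDs, apart from logarithmically many late features and factors polynomial in $n$. Each unobserved variable placed too early doubles the exponent. Compression admits a precisely described larger family of vtrees, on which irrational exponents occur. We have determined these exponents for $\mathcal W_r$. Determining them for every loosely constrained class remains open.

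## A Proofs for General SDDs

We use the sparsification lemma [Impagliazzo *et al.*, 2001]. For all $k$ and $\eta>0$ there is a $C$ such that a $k$-CNF on $N$ variables can be written, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ $k$-CNFs with at most $CN$ clauses each.

**Proof of Lemma 1.** Inconsistent primes are dropped throughout. Negating a node keeps its primes and negates its subs, so keeping all negations at most doubles the size.

(1) Use one prime for each distinct left part of a row, with the table of its right parts as sub. Add the negation of the table of all left parts as a last prime, with sub $\bot$. At each vtree node this creates at most $r$ projections of single rows, together with tables that have at most $r$ rows in total. They have $O(r)$ elements.

(2) The leaves under a vtree node form an interval, which splits at most two clauses. Summarize an instantiation by at most three bits: whether it satisfies all clauses inside the interval, and whether it satisfies each split clause. The children's summaries determine the parent's. Use all Boolean functions of the summary as nodes, and the individual left summaries as primes.

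(3) Count models over the relevant variables only. At each vtree node, keep a list such that every nonconstant SDD node there is a listed sentence or its negation. The root list has at most $2^t$ models in total.

A sentence with $\mu$ models has at most $\mu+1$ elements. Its consistent subs have at most $\mu$ models in total, and so do their primes. List these subs, these primes, and the disjunction of these primes, whose negation is the only other prime. The total number of models at most doubles from parent to child. If one child has no relevant variable, pass the list unchanged to the other child. Every path thus has fewer than $t$ doublings, giving $O(4^t)$ elements per vtree node. Truth tables suffice for the construction. ∎

**Proof of Lemma 2.** Let $K=2^a$, and let $i$ and $j$ be the cuts for $\mathbf Y$ and $\mathbf{XY}$. If $i>j$, then $i$ also works for $\mathbf{XY}$. So assume $i\le j$.

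We first describe how to push weight toward a cut. Take one copy of the SDD for each instantiation $\mathbf h$ of the unobserved variables before that cut. Consider a vtree node inside one of the preceding blocks, and a tuple $(\alpha_{\mathbf h})$ of SDD nodes there. Let $W((\alpha_{\mathbf h}))$ be the weighted count, over its observed variables, of $\bigwedge_{\mathbf h}\alpha_{\mathbf h}|\mathbf h$. This is immediate at a leaf. Elsewhere, because primes form partitions,
$$W((\alpha_{\mathbf h}))=\sum W((p_{\mathbf h}))\,W((s_{\mathbf h})),$$
where the sum chooses one element $(p_{\mathbf h},s_{\mathbf h})$ of each $\alpha_{\mathbf h}$.

On the right-most path, each such choice sends the weight of state $(\alpha_{\mathbf h})$, multiplied by $W((p_{\mathbf h}))$, to state $(s_{\mathbf h})$. The last leaf, if crossed, is evaluated directly. There are at most $s^K$ choices in total.

Push weight $1$ from the root to cut $i$, observing $\mathbf Y$. Then do the following for each instantiation $\mathbf y'$ of the $\mathbf Y$-variables after cut $i$.

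1. Compute the weighted counts of all SDD nodes under $\mathbf y'$ and under $d\mathbf y'$. Suppose $\mathbf y$ extends $\mathbf y'$ and reaches a given state. Up to a common factor, $\phi(\mathbf y)$ and $\phi(d\mathbf y)$ are weighted sums of these counts over the state's coordinates. All such $\mathbf y$ of positive weight therefore have the same decision. Label the state with it.
2. For each instantiation of the $\mathbf X$-variables before cut $i$, keep the coordinates that agree with it and multiply by its weight. This gives labeled states for the observed set $\mathbf{XY}$. Duplicate coordinates for the hidden variables between the cuts.
3. For each label separately, push these weights to cut $j$ with $\mathbf y'$ fixed.
4. Enumerate the $\mathbf X$-variables after cut $j$. As in step 1, obtain each state's decision and its total contribution to $\sum\phi(\mathbf{xy})$. Add the contributions whose decision equals the label.

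Each $\mathbf{xy}$ contributes once, so dividing by $\phi(\top)$ gives the E-SDP. The two enumerations cost a factor of at most $4^u$. ∎

**Proof of Lemma 3.** Let $M=2^{|\mathbf H'|-1}$. There are $M$ cells containing $d$ and $M$ containing $\neg d$. For a sentence $f$ over $\mathbf H'\mathbf U$, call $\mathbf u$ *critical* if $f|\mathbf u$ holds at all $d$-cells and at exactly one $\neg d$-cell. Let $\nu(f)$ be the number of critical $\mathbf u$, and let $\#f$ be the number of models.

We first recover $\nu(f)$. We may assume $\#f>0$. Put $T_1=M/(M+1)$ and choose $T_2\in(T_1,1)$. The posterior given $\mathbf u$ lies in $[T_1,T_2)$ exactly when $\mathbf u$ is critical.

In case (II), the decision given $\mathbf y$ is the prior decision, which model counting reveals. Each query therefore gives the probability of a positive final decision. These probabilities at $T_1$ and $T_2$ differ by $(M+1)\nu(f)/\#f$.

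In case (I), group the cells by their $\mathbf X$-values. Each group has $M'\le M/2$ cells containing $d$. A posterior given $\mathbf{xy}$ is either $1$ or at most $M'/(M'+1)<T_1$. So the final decisions are the same at both thresholds. For a critical $\mathbf u$, exactly $M-M'$ true cells have a positive final decision and $M'+1$ have a negative one. Hence
$$\mathrm{SDP}_{T_1}-\mathrm{SDP}_{T_2}=(M-2M'-1)\,\nu(f)/\#f.$$
The coefficient is nonzero because $M$ is even.

It remains to choose $f$. By default, give a cell extending $\mathbf h$ the cofactor $g_{\mathbf h}$ if it contains $d$, and $\neg g_{\mathbf h}$ otherwise. Fix a $\neg d$-cell $c^*$.

If $\mathbf H'\ne\mathbf H$, change the cofactor at $c^*$ to $\top$. Every $\mathbf h$ has a cell other than $c^*$, so $\nu(f)$ is the desired count.

If $\mathbf H'=\mathbf H$, let $N_J$ count the models of $\bigwedge_{\mathbf h\notin J}g_{\mathbf h}$. For a nonempty set $J$ of $\neg d$-cells, we obtain $N_J$ by changing one of their cofactors to $\top$ and the others to $\bot$. Finally, starting again from the default, change only the cofactor at $c^*$, to $g_{c^*}$. Inclusion–exclusion gives
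$$\nu(f)=N_\emptyset+\sum_{c}\left(N_{\{c,c^*\}}-N_{\{c\}}-N_{\{c^*\}}+N_\emptyset\right),$$
where $c$ ranges over the other $\neg d$-cells. The desired count $N_\emptyset$ has coefficient $M$, and all other terms are known. ∎

**Proof of Lemma 4.** At each block before $j$, use the instantiations of its $\mathbf J$-variables as primes. At block $j$, consider each instantiation $\mathbf j'$ of its $\mathbf J$-variables. For every element $(p,s')$ of the corresponding cofactor, include $(\mathbf j'\wedge p,s')$. The consistent primes obtained in this way form a partition. All conjunctions for one cofactor come from a single APPLY with the size-$O(n)$ SDD for $\mathbf j'$. ∎

**Proof of Proposition 1.** Lemma 2 gives the upper bound. For the lower bound, suppose the defect is at least $a\ge1$. Put $K=2^a$, and assume an algorithm with time $n^{O(1)}s^{K-\epsilon}$, where $0<\epsilon\le1$. Fix $k$, put $\eta=\epsilon/(4K)$, and take $C$ from the sparsification lemma.

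For every $c$, some vtree in the class is not $(a-1,c\log n)$-constrained. For the offending observed set, let $j$ be the first cut with at least $a$ unobserved variables before it. This cut exists because the last cut has nothing after it. Blocks $j,j+1,\dots$ contain more than $c\log n$ observed variables. At least half of them have the same label. We thus get a hard pair with $|\mathbf H|=a$ and $|\mathbf U|>(c/2)\log n$, where $\mathbf H$ lies in blocks up to $j$ and $\mathbf U$ lies in blocks from $j$ on.

Take a CNF with $N$ variables and at most $CN$ clauses, where $KCN\le|\mathbf U|$. Split its variables evenly into $K$ parts indexed by $\mathbf h$. For clause $i$, reserve $K$ consecutive members $U_{i,\mathbf h}$ of $\mathbf U$.

For each $\mathbf h$, form a table $\tau_{\mathbf h}$ over $(U_{i,\mathbf h})_i$. Each assignment to part $\mathbf h$ contributes a row that records which clauses it satisfies. Define
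$$\kappa=\bigwedge_i\bigvee_{\mathbf h}U_{i,\mathbf h},\qquad g_{\mathbf h}=\tau_{\mathbf h}\wedge\kappa.$$
The CNF is satisfiable if and only if $\bigwedge_{\mathbf h}g_{\mathbf h}$ is.

Let $f$ be a sentence queried in Lemma 3, and let $\mathbf J\supseteq\mathbf H$ be the part of $\mathbf H'$ before cut $j$. Each $f|\mathbf j$ is a Boolean function of one $\tau_{\mathbf h}$, of $\kappa$, and of at most two variables. It can therefore be written as $(\tau_{\mathbf h}\wedge\beta_1)\oplus\beta_2$, where the $\beta_i$ are functions of $\kappa$ and those variables. Lemma 1, APPLY and Lemma 4 build an SDD for $f$ in time $2^{N/K}n^{O(1)}$.

The CNF is thus decided in time $O(n^{c_1}2^{(1-\epsilon/K)N})$, with $c_1$ independent of $c$. Choose $N=\lceil(c_1/\eta)\log n\rceil$. For all large $c$ we have $KCN\le|\mathbf U|$. Including sparsification, $k$-SAT takes time $2^{(1-\epsilon/(2K))N}N^{O(1)}$. Letting $c$ grow gives infinitely many $N$. The saving is independent of $k$, contradicting nonuniform SETH. ∎

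## B Proofs for Compressed SDDs

**Proof of Lemma 5.** Take the two nodes from Definition 4, and let $\mathbf Q$ be the set of leaves to the right of at least one of them. It is a suffix of the leaf order, and $|\mathbf Q|\le a$.

For each $\mathbf q$, we build the conditioned SDD on the vtree with $\mathbf Q$ deleted. Work upward along the path to the last leaf outside $\mathbf Q$. Where the path goes right, keep the primes and replace the subs by their conditioned versions. Where it goes left, the right subtree lies in $\mathbf Q$. A node there becomes the disjunction of the conditioned primes whose subs hold at $\mathbf q$. By compression there are at most $2^{2^a}$ of them, so APPLY increases the total size polynomially. The path goes left at most $a$ times.

Join these circuits by testing $\mathbf Q$ right-linearly at the top. What remains of each of the two chosen nodes is either on the right-most path or empty. In the empty case use the last cut. The new vtree is $(2a,c\log n)$-constrained, and Lemma 2 applies. ∎

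**Proof of Lemma 6.** Fix an observed set with no $(a,u)$-witness, where $u\ge1$. Walk down from the root while the current node has more than $2u$ observed leaves. Such a node has fewer than $a$ unobserved leaves to its left, since (W1) fails.

If its left child has fewer than $a$ unobserved leaves, go right. Otherwise the right child has fewer than $u$ observed leaves, again since (W1) fails. The left child then has more than $u$. Since (W2) fails, fewer than $a$ leaves lie to the right of the left child. Go left.

The walk ends at a node with at most $2u$ observed leaves, fewer than $2a$ unobserved leaves to its left, and fewer than $a$ leaves to its right. So a class without $(a,c\log n)$-witnesses is loosely constrained. ∎

**Proof of Lemma 7.** Let $v$ be the witness. Choose $N$ observed leaves $\mathbf U$ inside it with the same label, and identify them with the CNF variables. From the unobserved leaves supplied by the witness, choose $\mathbf H=\{H_1,\dots,H_a\}$. This gives a hard pair. In case (W2), also choose *tags* $Q_1,\dots,Q_a$ to the right of $v$, numbered from right to left. Make these choices avoid $D$ and, in case (I), $X_0$. In case (W1) there are no tags.

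Let $g_{\mathbf h}$ say that a clause in group $\mathbf h$ is violated. Define $G$ to equal $H_i$ if $Q_i$ is the first true tag, and $g_{\mathbf H}(\mathbf U)$ if no tag is true. With unit weights, use
$$f=(D\Leftrightarrow X_0)\wedge(\neg D\vee G)\ \text{ in case (I)},\qquad f=\neg D\vee G\ \text{ in case (II)}.$$
Call the at most $2a+2$ variables of $f$ outside $\mathbf U$ the *controls*.

*Size.* Descend from the root to $v$. A control is *passed* once it lies outside the current subtree. We claim that every SDD node on this path that depends on $\mathbf U$ has the form
$$\text{if }\mathbf J=\mathbf j\text{ then }\pm G'\text{ else }\psi(\mathbf J).\tag{1}$$
Here $G'$ is $G$ with the passed tags set to false and the passed members of $\mathbf H$ fixed. The set $\mathbf J$ contains $H_i$ for each passed tag $Q_i$. It also contains $D$ and, in case (I), $X_0$, unless they have been passed. The function $\psi$ is arbitrary, and $\pm$ denotes optional negation.

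The root has this form. A step to the right takes cofactors and passes no tag, so it preserves the claim.

Consider a step to the left that passes tags $Q_{i+1},\dots,Q_{i'}$, possibly none. It passes no member of $\mathbf H$. Let $G''$ be $G'$ with these tags false, and let $\mathbf J_L$ be the part of $\mathbf J$ on the left.

- If a left instantiation disagrees with $\mathbf j$, its cofactor depends only on its values on $\mathbf J_L$.
- If it agrees with $\mathbf j$, its cofactor is determined by the values of $(H_{i+1},\dots,H_{i'},G'')$. The cofactor also determines these values. To read them, set the rest of $\mathbf J$ according to $\mathbf j$, and make one tag true at a time, or none.

A prime is a class of equal cofactors. It therefore consists of some disagreeing instantiations of $\mathbf J_L$, together with at most one value of this tuple. So it has form (1) or is independent of $\mathbf U$. This proves the claim.

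Each vtree node on the path consequently has a bounded number of SDD nodes. SDD nodes branching off the path depend only on controls. At $v$, form (1) fixes all of $\mathbf H$, so each node depends only on controls and one group of clauses. Lemma 1 now bounds the size. The equivalence tests needed on the path compare two groups at a time, so the construction takes time $2^{O(b)}n^{O(1)}$.

*Query.* Let $\mathbf o$ denote $\mathbf y$ in case (I) and $\mathbf{xy}$ in case (II). If $\mathbf o$ makes a tag true, then $f|\mathbf o$ does not involve the CNF, and we can evaluate it by enumerating controls. Otherwise,
$$\phi(d\mathbf o)=A+B\sum_{\mathbf h}g_{\mathbf h}(\mathbf u),\qquad\phi(\neg d\,\mathbf o)=E,$$
for known numbers $B>0$ and $E>A\ge0$. Choose $T$ strictly between $A/(A+E)$ and $(A+B)/(A+B+E)$. Such an $\mathbf o$ then has a negative decision exactly when $\mathbf u$ satisfies the CNF.

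In case (I), $X_0$ reveals $D$. The numerator of the E-SDP is therefore
$$\phi(d)+\sum_{\mathbf y:\ \operatorname{dec}(\mathbf y)\text{ negative}}\bigl(\phi(\neg d\,\mathbf y)-\phi(d\mathbf y)\bigr).$$
Subtract $\phi(d)$ and the terms with a true tag. What remains is a positive multiple of the number of satisfying assignments.

In case (II), $\operatorname{dec}(\mathbf y)$ depends only on the tags in $\mathbf Y$, and model counting reveals it. Subtract the contributions of all $\mathbf{xy}$ with a true tag. The remaining instantiations share one initial decision and have known total weight. The query thus reveals the weight of those with a negative final decision. This weight is positive exactly when the CNF is satisfiable. ∎

**Proof of Proposition 2.** One direction is Lemma 5. Conversely, suppose that a class that is not loosely constrained has a polynomial-time algorithm. Fix $k$ and sparsify with $\eta=1/8$. Dividing the clauses evenly into $2^a$ groups gives $b\le k\lceil CN/2^a\rceil$. For a large enough constant $a$, Lemma 7 decides each sparse formula in time $O(2^{N/8}n^{c_1})$.

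Take $N=\lceil8c_1\log n\rceil$. Lemma 6 supplies the required witnesses for infinitely many $N$. For these $N$, $k$-SAT takes time $O(2^{N/2})$. Since $k$ was arbitrary, this contradicts nonuniform SETH. ∎

## C Proofs for Trailing Leaves

**Proof of Lemma 9.** For $b$ divisible by $m$, let $M_b$ be the rational vector space whose basis consists of the balanced colorings of $b$ positions. Permutations of the positions act on $M_b$.

Divide the positions into ordered $m$-tuples. On each tuple, take the alternating sum of the $m!$ ways to assign distinct colors, and form the tensor product of these sums. Let $E_b\subseteq M_b$ be the span of all vectors obtained in this way. This is the Specht module for the rectangle with $m$ rows of length $b/m$. We use two standard facts [James, 1978].

- The module $E_b$ is absolutely irreducible over $\mathbb Q$. By Burnside's theorem, every linear map $E_b\to E_b$ is therefore induced by a rational combination of permutations.
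- By the hook formula,
$$\dim E_b=b!\prod_{i=0}^{m-1}\frac{i!}{(b/m+i)!}\ \ge\ \frac{m^b}{b^{O(m^2)}}.$$

The definition also gives $E_b^{\otimes j}\subseteq E_{jb}$ for every $j$.

Choose a constant $b$ such that $\beta=\lfloor\log\dim E_b\rfloor\ge b\log m/(1+\eta)$. Fix linearly independent vectors $v_\xi\in E_b$ for $\xi\in\{0,1\}^\beta$, and fix a balanced coloring $\omega$ of $b$ positions. For each balanced $\chi$, choose a permutation $\pi_\chi$ with $\pi_\chi\chi=\omega$.

Divide the CNF variables into groups of $\beta$, padding the last group. Give each group $b$ positions colored by $\omega$. This defines $\chi_0$, with $t=b\lceil N/\beta\rceil$. Apply three kinds of operators to it, each a rational combination of permutations.

1. *Preparation.* On each group, map $\omega$ to $\sum_\xi v_\xi$. This is possible because the vectors $\pi_\chi^{-1}\omega$ span $M_b$. The resulting vector is a sum with one tensor product $\bigotimes_i v_{\xi_i}$ for each assignment.
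2. *Clauses.* A clause meets $j\le k$ groups. Define a map that fixes each $v_{\xi_1}\otimes\dots\otimes v_{\xi_j}$ satisfying the clause and sends the other such products to zero. These products are linearly independent in $E_{jb}$, so the map extends to $E_{jb}$. It is therefore induced by a combination of permutations of these $jb$ positions. After all clauses, exactly the satisfying assignments remain.
3. *Readout.* Choose a linear functional $\lambda$ on $M_b$ with $\lambda(v_\xi)=1$ for all $\xi$. On each group apply $\sum_\chi\lambda(\chi)\pi_\chi$. For any $v\in M_b$, the coefficient of $\omega$ in the image of $v$ is $\lambda(v)$.

The final coefficient of $\chi_0$ is the number of satisfying assignments. Only finitely many types of operator occur, and they can be fixed in advance. Clear their denominators with one positive integer, repeat permutations according to multiplicity, and pad with zero signs. Each operator becomes a gate of length $2^\ell$ for a constant $\ell$. Expanding the product of the gates shows that the stated sum is a positive multiple of the number of satisfying assignments. ∎

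**Proof of Proposition 3.** *Upper bound.* Merge duplicate nodes, so that distinct nodes at one vtree node are inequivalent. Index the root's primes by the $m$ possible subs, using $\bot$ for absent primes.

Read the features in order, keeping the total weight of each reachable $m$-tuple of cofactors of these primes. Every such tuple partitions the instantiations of the remaining variables of the left child. Apply Lemma 8 to the model sets of the nodes at this level, their complements, and the two constants. This shows that at most $(2s+2)^{\gamma_m}$ tuples occur. Each has two successors.

After $\mathbf Y$, the weighted counts of a tuple's coordinates and of the root's subs determine its decision. Carry that bit through $\mathbf X$, and add the agreeing contributions as in Lemma 2. The time is $n^{O(1)}s^{\gamma_m}$.

*Lower bound.* Apply Lemma 9 to a $k$-CNF. Let $\mathbf Y=\emptyset$, and let $\mathbf X$ be the choice bits in gate order. Complete a right-linear left child with $\lceil\log(mt)\rceil$ hidden address bits and $D$. Assign $\chi_0(e)$ distinct addresses to each position $e$, leaving the other addresses unused.

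Give the positive literal of the $i$th trailing variable weight $2^{2^{i-1}}$, and give all other literals weight $1$. The $m$ Boolean functions of the trailing variables then have weighted counts $0,\dots,m-1$. Let $\sigma_c$ be the one with count $c$.

For $\rho\in\{-1,1\}$, define $f_\rho$ by giving its cofactor at each instantiation of the left child:

- It is $\top$ if $D$ is false.
- It is $\sigma_{\chi_{\mathbf x}(e)}$ if $D$ is true, $\varepsilon(\mathbf x)=\rho$, and the address belongs to position $e$.
- It is $\bot$ otherwise.

The prime for $\sigma_c$ can be evaluated in variable order while remembering only the positions currently colored $c$, the sign so far, the current gate's bits, and the address. On a right-linear vtree, the compressed SDD has one node per distinct cofactor at each level. Minimizing these $m$ layered automata therefore builds the compressed SDD for $f_\rho$, in time and size
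$$N^{O(1)}\binom{t}{t/m}\ \le\ N^{O(1)}2^{\mathrm h(1/m)t}\ \le\ N^{O(1)}2^{(1+\eta)N/\gamma_m}.$$

Now $\phi(\neg d\,\mathbf x)$ is positive and independent of $\mathbf x$, while
$$\phi(d\mathbf x)=[\varepsilon(\mathbf x)=\rho]\sum_e\chi_0(e)\,\chi_{\mathbf x}(e).$$
Balanced colorings have equal Euclidean norm. So this quantity is at most $\sum_e\chi_0(e)^2$, with equality exactly when $\varepsilon(\mathbf x)=\rho$ and $\chi_{\mathbf x}=\chi_0$. Set $T$ to the posterior corresponding to equality.

The prior decision is known from weighted model counting, so the SDP gives the total weight of the $\mathbf x$ that attain equality. They all have the same known weight, so it also gives their number. Subtracting the numbers for the two values of $\rho$ evaluates the sum in Lemma 9.

Here $n=N^{O(1)}$. An algorithm with exponent $\gamma_m-\epsilon\ge1$ would therefore solve $k$-SAT in time
$$N^{O(1)}2^{(1+\eta)(1-\epsilon/\gamma_m)N}.$$
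Choosing $\eta$ small, independently of $k$, contradicts SETH. ∎

## References

[Berkholz *et al.*, 2026] C. Berkholz, M. Micun, and I. Razgon. Restructuring tree decision diagrams. arXiv:2609.21842, 2026.

[Bollig *et al.*, 1996] B. Bollig, M. Löbbing, and I. Wegener. On the effect of local changes in the variable ordering of ordered decision diagrams. *Information Processing Letters*, 59, 1996.

[Chen *et al.*, 2013] S. Chen, A. Choi, and A. Darwiche. An exact algorithm for computing the same-decision probability. In *IJCAI*, 2013.

[Choi *et al.*, 2012] A. Choi, Y. Xue, and A. Darwiche. Same-decision probability: A confidence measure for threshold-based decisions. *International Journal of Approximate Reasoning*, 2012.

[Choi *et al.*, 2017] Y. Choi, A. Darwiche, and G. Van den Broeck. Optimal feature selection for decision robustness in Bayesian networks. In *IJCAI*, 2017.

[Darwiche, 2011] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*, 2011.

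[de Colnet and Szeider, 2026] A. de Colnet and S. Szeider. Factor rank: A canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.

[de Oliveira Oliveira and Wehar, 2020] M. de Oliveira Oliveira and M. Wehar. On the fine grained complexity of finite automata non-emptiness of intersection. In *DLT*, 2020.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *JCSS*, 62, 2001.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[Ivanisvili, 2017] P. Ivanisvili. Convolution estimates and number of disjoint partitions. *Electronic Journal of Combinatorics*, 24, 2017.

[James, 1978] G. D. James. *The Representation Theory of the Symmetric Groups*. Springer, 1978.

[Kane and Tao, 2017] D. Kane and T. Tao. A bound on partitioning clusters. *Electronic Journal of Combinatorics*, 24, 2017.

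[Kempe *et al.*, 2001] J. Kempe, D. Bacon, D. A. Lidar, and K. B. Whaley. Theory of decoherence-free fault-tolerant universal quantum computation. *Physical Review A*, 63, 2001.

[Kiesel *et al.*, 2022] R. Kiesel, P. Totis, and A. Kimmig. Efficient knowledge compilation beyond weighted model counting. *Theory and Practice of Logic Programming*, 22, 2022.

[Oztok *et al.*, 2016] U. Oztok, A. Choi, and A. Darwiche. Solving $\mathrm{PP}^{\mathrm{PP}}$-complete problems using knowledge compilation. In *KR*, 2016.

[Van den Broeck and Darwiche, 2015] G. Van den Broeck and A. Darwiche. On the role of canonicity in knowledge compilation. In *AAAI*, 2015.

[Wang *et al.*, 2024] B. Wang, D. D. Mauá, G. Van den Broeck, and Y. Choi. A compositional atlas for algebraic circuits. In *NeurIPS*, 2024.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

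[Zhang *et al.*, 2025] H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. In *AISTATS*, 2025.
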